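# Two unsaturated premises make conditional independence implication undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional independence (CI) statement is saturated if it involves all variables of the universe. The semigraphoid axioms are complete for deriving arbitrary CI statements from saturated ones, whereas general CI implication is undecidable. In this paper, we ask how far the premises may depart from saturation before decidability is lost. We consider finitely supported probability distributions, finite database relations, and finitely supported possibility distributions with product conditioning. Our main result is that, for each of these semantics, implication is undecidable even if the conclusion and all but two premises are saturated. The two exceptions can be taken to be marginal independence statements omitting six variables each, however large the universe is. If the number of unsaturated premises is not restricted, implication is undecidable already when each of them omits a single variable. Both thresholds are exact, since implication is decidable if at most one premise is unsaturated.

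*Keywords:* conditional independence statement, saturated conditional independence statement, embedded multivalued dependency, implication problem, semigraphoid axioms, undecidability

## 1. Introduction

Many structures studied in computer science become manageable once they can be split into smaller parts. The possibility of such a split is often recorded as a *conditional independence (CI) statement* $I(A,B|C)$, where $A$, $B$, and $C$ are pairwise disjoint subsets of a finite universe $S$ of variables.

For a database relation, the statement is an embedded multivalued dependency [1]. For a probability distribution, it expresses stochastic independence of $A$ and $B$ given $C$ [2]. Possibility theory has an analogous notion [3]. In each case, the basic reasoning task is the *implication problem*: given a set of premises and a conclusion, does every model of the former satisfy the latter?

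This problem is well understood if the premises are *saturated*, i.e., if each of them involves all of $S$. Malvestuto [4] and Geiger and Pearl [5] axiomatized the implication of saturated statements. Gyssens, Niepert, and Van Gucht [6], building on [7], showed for several semantics that the semigraphoid axioms derive *every* consequence of saturated premises, saturated or not. Hannula [8] studied saturated statements over semirings.

Without saturation, the problem is undecidable. This was proved by Herrmann [9] for relations, and by Li [10] and Kühne and Yashfe [11] for probability distributions. The closest restricted result we know of is also due to Li [12], who showed that probabilistic implication is undecidable for functional dependencies together with two *mutual* independence assumptions. A mutual independence of $k$ variables amounts to $k-1$ CI statements, however. None of these results bounds the number of unsaturated premises or the number of variables they omit.

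This leaves open whether the good behavior established in [6] degrades gradually. One might expect implication to stay decidable if only a few premises are unsaturated, or if every premise omits only a few variables. We show that it does not, even if both restrictions are imposed together. For finitely supported models of each of the three semantics above, we prove the following.

- Implication is undecidable if exactly two premises are unsaturated, both have an empty conditioning set, and each omits six variables (Theorem 1).
- Implication is undecidable if every premise omits at most one variable, the number of unsaturated premises being unrestricted (Theorem 2).

The conclusion is saturated in both cases. A short argument shows that implication is decidable with at most one unsaturated premise (Proposition 4), so that both thresholds are exact (Corollary 1). Theorem 1 says that deleting twelve occurrences of variables from a list of saturated statements suffices to pass from a finite axiomatization to the absence of any effective one.

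As in [9–11], we reduce from a word problem, and the encoding of a group presentation by triangles is related to the Dowling geometries used in [11]. The new difficulty is that the entire presentation must be expressed by saturated statements. Applied to two tuples, such statements generate only a product of blocks, in which individual tuples cannot be addressed. We use the two unsaturated premises to escape from this product, and then reuse them, once for each step of the construction, as a source of fresh values. The same reduction serves all three semantics.

## 2. Preliminaries

We write $AB$ for $A\cup B$ and identify a variable with its singleton.

**Definition 1.** A CI statement $I(A,B|C)$ *omits* the variables in $S-ABC$. It is *saturated* if it omits none, and *marginal* if $C=\emptyset$. We abbreviate $I(A,S-ACW|C)$ to $I_W(A,\cdot\,|C)$, and drop the subscript if $W=\emptyset$.

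**Example 1.** If $S=abcde$, then $I(a,\cdot\,|b)$ is the saturated statement $I(a,cde|b)$, and $I_e(a,\cdot\,|\emptyset)$ is the marginal statement $I(a,bcd|\emptyset)$, which omits one variable.

A *table* is a nonzero, finitely supported function $F$ from the tuples over $S$ to the nonnegative reals. The domains of the variables are not fixed in advance. The tuples in the support are the *rows* of $F$. The marginal $F(t[A])$ is obtained by combining the values of $F$ on all tuples that agree with $t$ on $A$:

- in the *probabilistic* semantics, by summation;
- in the *possibilistic* semantics, by taking the maximum;
- in the *relational* semantics, by taking the maximum, with $F$ required to be $\{0,1\}$-valued.

In each case (see [3, 8]), $F$ *satisfies* $I(A,B|C)$ if, for all tuples $t$,
$$F(t[ABC])\,F(t[C])=F(t[AC])\,F(t[BC]).$$
Normalization is immaterial. We write $\mathcal C\models c$ if every table satisfying all statements of $\mathcal C$ satisfies $c$.

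A set of tuples *admits* $I(A,B|C)$ if, whenever two members $r$ and $r'$ agree on $C$, some member agrees with $r$ on $AC$ and with $r'$ on $B$. Call a maximal subset agreeing on $C$ a *class*. The condition says that every class projects onto a product of a set of $A$-values and a set of $B$-values. This holds trivially for a class on which $A$ or $B$ is constant.

**Lemma 1.** *Under each of the three semantics, we have the following.*

1. *If a table satisfies a CI statement, then its set of rows admits that statement.*
2. *If a finite nonempty set of tuples admits $I(A,B|C)$, and no two of its members agree on $ABC$, then its indicator function satisfies $I(A,B|C)$.*

PROOF. For (1), if the right-hand side of the defining equation is positive, then so is the left-hand side. For (2), the marginal on $ABC$ is the indicator function of a set whose classes are products. ∎

Our source of undecidability is a theorem of Slobodskoi [13], in the form given by Bridson and Wilton [14, Theorem 2.1]. A word in the generators of a group *vanishes* if its image in every finite quotient is trivial.

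**Proposition 1.** [13, 14] *There is a finitely presented group $G$ for which the set of nonvanishing words is recursively enumerable but not recursive.*

## 3. Main result

Given a word $w$ in the generators of $G$, we construct premises that imply a conclusion if and only if $w$ vanishes. We first describe two ingredients that do not depend on the semantics.

### 3.1. Patterns

Fix $N\ge 0$. Let $R$ be a set with one variable for each binary vector $\omega$ with coordinates $\omega_1$, $\omega_2$, and $\omega_{n,k}$, for $0\le n\le N$ and $k=1,2$. A *pattern* is a function $p:R\to\{0,1\}$, and $\bar p=1-p$ is its complement. We write $\Delta(p,q)$ for the set on which $p$ and $q$ differ, and $K(p,q)$ for the set on which they agree.

The *base patterns* are the constants $\mathbf 0$ and $\mathbf 1$, the patterns $\alpha_i(\omega)=\omega_i$ for $i=1,2$, and their complements. Let $P_i=\{\omega:\omega_i=1\}$.

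Further patterns are created in *steps* $(n,k)$, taken in lexicographic order. The *parents* of step $(n,k)$ are
$$(p,q)=(\alpha_k,\mathbf 1)\ \text{ if } n=0,\qquad (p,q)=(p_{n-1,k},\,q_{n-1,3-k})\ \text{ if } n\ge1 .$$
Put $K_{n,k}=K(p,q)$ and $P_{n,k}=\Delta(p,q)\cap\{\omega:\omega_{n,k}=1\}$. The *children* $p_{n,k}$ and $q_{n,k}$ arise from $p$ and $q$, respectively, by exchanging their values on $P_{n,k}$. The children of steps $(n,1)$ and $(n,2)$ and their complements form *generation* $n$. Let $Q$ consist of the base patterns and all generations.

**Lemma 2.** *Let $\rho\neq\rho'$ be patterns in $Q$.*

1. *If $\rho$ and $\rho'$ agree on $K_{n,k}$, then both are among the parents and children of step $(n,k)$, or both are among the complements of these.*
2. *Let $a,a'\in Q$ belong to generations whose numbers differ by at least two. If $\rho$ and $\rho'$ agree on $K(a,a')$, then $\{\rho,\rho'\}$ is $\{a,a'\}$ or $\{\bar a,\bar a'\}$.*

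PROOF. Call $\{p,\bar p\}$ a *point*, and use the name of a pattern also for its point. The *line* of a step consists of the four points of its parents and children. The children are new points, because they depend on a new coordinate. The parents of a step lie on no common earlier line, so two lines share at most one point. Two points on no common step line are regarded as a line by themselves. We show by induction on the steps that the patterns created so far have the following property:

(L) if $a,a'$ are distinct points, $\rho\ne\rho'$, and $\Delta(\rho,\rho')\subseteq\Delta(a,a')$, then $\rho$ and $\rho'$ lie on the line through $a$ and $a'$.

Note that $\rho$ and $\rho'$ are then distinct points, since $\Delta(a,a')\neq R$. For base patterns, the sets $\Delta(a,a')$ are six different sets of equal size, each determining its pair of points. Hence (L) holds.

Consider a step with parents $p,q$, children $u,v$, and line $\ell$. For $j=0,1$, let $\rho^j$ be the old pattern obtained from $\rho$ by substituting $j$ for the new coordinate. Thus $u^0=v^1=p$, $u^1=v^0=q$, and $\rho^j=\rho$ if $\rho$ is old. We observe:

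(a) if $\rho\ne\rho'$ and $\rho^j=\rho'^j$ for some $j$, then $\rho$ and $\rho'$ lie on $\ell$;

(b) if $\rho,\rho'$ are distinct points of $\ell$, then, for some $j$, the points $\rho^j,\rho'^j$ are $p$ and $q$ in some order.

Assume the hypothesis of (L). It gives $\Delta(\rho^j,\rho'^j)\subseteq\Delta(a^j,a'^j)$ for both $j$.

If $a$ and $a'$ lie on $\ell$, choose $j$ for them by (b). By induction, $\rho^j$ and $\rho'^j$ are equal or lie on the old line $\{p,q\}$. In both cases $\rho$ and $\rho'$ lie on $\ell$.

Otherwise, we may assume that $a'$ is not on $\ell$. Let $L_j$ be the old line through $a^j$ and $a'$. It does not contain both $p$ and $q$. By (b) and induction, $\rho$ and $\rho'$ are therefore not both on $\ell$. By (a) and induction, $\rho^j$ and $\rho'^j$ lie on $L_j$ for both $j$. There are two cases.

- If $a$ is old, then $L_0=L_1$. Hence neither $\rho$ nor $\rho'$ is new, and both lie on $L_0$.
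- If $a$ is new, then one of $L_0,L_1$ contains $p$ and the other contains $q$, so they meet only in $a'$. An old pattern among $\rho,\rho'$ thus belongs to the point $a'$. A new one has the same point as $a$ after substituting $0$, and so belongs to the point $a$.

This proves (L). Both claims follow, because a pattern and its complement agree nowhere, and because, in (2), no step line contains both $a$ and $a'$. ∎

### 3.2. Triangles

By adding symbols for the identity, for inverses, and for the prefixes of the relators and of $w$, we can compute a presentation
$$G=\langle \Lambda \mid g_1g_2=g_3 \text{ for } (g_1,g_2,g_3)\in\mathcal T\rangle .$$
Here $\Lambda$ contains distinct symbols $e$ and $g_w$ representing the identity and $w$, and $\mathcal T$ contains $(g,e,g)$ and $(e,g,g)$ for all $g\in\Lambda$. We view $(g_1,g_2,g_3)$ as a triangle on three variables $x,y,z$, whose *edges* $xy$, $yz$, and $xz$ are labeled $g_1$, $g_2$, and $g_3$. Put $\tau_e=(e,e,e)$ and $\tau_w=(g_w,e,g_w)$.

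**Lemma 3.** *For $\tau\in\mathcal T$, let $M_\tau$ be a finite nonempty set of tuples over $xyz$. Assume that*

1. *each $M_\tau$ admits $I(y,z|x)$, $I(x,z|y)$, and $I(x,y|z)$; and*
2. *if $\tau$ and $\tau'$ have the same label on an edge, then $M_\tau$ and $M_{\tau'}$ have the same projection onto that edge.*

*If $w$ vanishes, then $M_{\tau_w}$ and $M_{\tau_e}$ have the same projection onto $xy$.*

PROOF. Fix $\tau$. The tuples of $M_\tau$ with a given $x$-value $a$ form a product $Y(a)\times Z(a)$. If $Y(a)$ meets $Y(a')$, then $Z(a)=Z(a')$, by $I(x,z|y)$. If $Z(a)$ meets $Z(a')$, then $Y(a)=Y(a')$, by $I(x,y|z)$. Hence $M_\tau$ is a union of boxes $X_j\times Y_j\times Z_j$, where the $X_j$ are pairwise disjoint, and likewise the $Y_j$ and the $Z_j$. The projection onto an edge determines the two corresponding families of sets and the bijection between them.

The triangles $(g,e,g)$ and $(e,g,g)$ share the edges $yz$ and $xy$, respectively, with $\tau_e$, and they share $xz$ with each other. So both have the same three families as $\tau_e$. An arbitrary triangle shares $xy$ with some $(g,e,g)$ and $yz$ with some $(e,g',g')$, so it has these families too.

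Index the families by a finite set $J$ so that $M_{\tau_e}=\bigcup_{j\in J}X_j\times Y_j\times Z_j$. Each labeled edge now defines a permutation of $J$, which is the identity for the label $e$. The triangles $(g,e,g)$ and $(e,g,g)$ show that the three edges labeled $g$ define the same permutation $\pi_g$. The triangle $(g_1,g_2,g_3)$ shows that $\pi_{g_3}$ is $\pi_{g_1}$ followed by $\pi_{g_2}$. Thus $G$ acts on the finite set $J$, and $\pi_{g_w}$ is the identity. ∎

### 3.3. Two unsaturated premises

Let $N=2|\mathcal T|$. Assign to the triangles $\tau$ the distinct generations $n=2,4,\dots,N$. Put $\rho_\tau=p_{n,1}$, except that $\rho_{\tau_w}=q_{n,1}$.

The universe consists of $R$, of $x,y,z$, of a variable $d$, of two *marks* $\mu_0,\mu_1$, and, for $i=1,2$, of a *selector* $b_i$ and a set
$$E_i=\kappa_{i0}\,\kappa_{i1}\,f_i\,f_i'$$
of two *keys* and two *tags*. We also write $x_1=x$ and $x_2=y$.

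The two unsaturated premises are
$$I_{E_i\,x_{3-i}\,z}(b_ix_i,\cdot\,|\emptyset),\qquad i=1,2. \tag{U$_i$}$$
Each omits six variables. The set $\mathcal C_w$ consists of these and the following saturated statements, with $i,k\in\{1,2\}$.

- (S1) $I(\kappa_{i\varepsilon},\cdot\,|\mu_\varepsilon b_i)$, for $\varepsilon=0,1$.
- (S2) $I(P_i\,f'_{3-i},\cdot\,|E_i\,b_{3-i})$.
- (S3) $I(P_{0,i}\,\mu_1\,\kappa_{11}\kappa_{21}\,f_i'\,f_{3-i}f'_{3-i},\cdot\,|K_{0,i}\,b_1b_2)$.
- (S4) $I(P_{n,k}\,f_1f_1'f_2f_2'\,xyz,\cdot\,|K_{n,k}\,\kappa_{1\varepsilon}\kappa_{2\varepsilon})$, for $1\le n\le N$ and $\varepsilon=(n-1)\bmod 2$.
- (S5) $I(\eta,\cdot\,|R\,b_1b_2\,\xi)$, for $(\xi,\eta)=(x,y),(y,z),(z,x)$.
- (S6) $I(\eta,\cdot\,|K(\rho_\tau,\rho_{\tau'})\,b_1b_2\,\xi)$, whenever $\tau\neq\tau'$ have the same label on the edge $\xi\eta$, for $(\xi,\eta)=(x,y),(y,z),(x,z)$.
- (S7) $I(\mu_0d,\cdot\,|K(\rho_{\tau_e},\rho_{\tau_w})\,b_1b_2\,xy)$.
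- (S8) $I(d,\cdot\,|\mu_0)$ and $I(d,\mu_0|S-d\mu_0)$.

The conclusion is the saturated statement $c_w=I(d,\cdot\,|E_1E_2)$.

Informally, (S1)–(S4) generate the patterns, (S5) and (S6) attach the triangles to them, and (S7) and (S8) convert the relation $w=1$ into the conclusion.

We give each pattern $p\in Q$ *marks* $(\mu_0(p),\mu_1(p))$. They are $(0,0)$ for $\mathbf 0,\alpha_1,\alpha_2$, they are $(0,1)$ for each $p_{n,k}$, and they are $(1,0)$ for each $q_{n,k}$. Complementary patterns have complementary marks.

**Proposition 2.** *If $w$ vanishes, then $\mathcal C_w\models c_w$ under each of the three semantics.*

PROOF. Let $F$ satisfy $\mathcal C_w$, and let $s$ and $t$ be rows that agree on $E_1E_2$. For each variable in $R\mu_0\mu_1b_1b_2$, call its value in $s$ "0" and its value in $t$ "1". These values need not differ. A row *realizes* $p$ *in slice* $(\beta_1,\beta_2)$ if it has the values $p$ on $R$, the marks of $p$ on $\mu_0\mu_1$, and the values $\beta_1,\beta_2$ on $b_1b_2$. We use Lemma 1(1) throughout.

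*Slices.* By (U$_1$) and (U$_2$), a pattern realized in one slice is realized in all four. Moreover, the $x_i$-values of the rows realizing it in slice $(0,0)$ are exactly the $x_i$-values of all rows with $b_i=0$. In particular, they do not depend on the pattern.

*Generating the patterns.* The rows $s$ and $t$ realize $\mathbf 0$ and $\mathbf 1$. By (U$_{3-i}$), some row agrees with $t$ on $R\mu_0\mu_1E_i$ and with $s$ on $b_{3-i}$. Applying (S2) to this row and $s$ realizes $\alpha_i$. Applying (S3) to rows realizing $\alpha_i$ and $\mathbf 1$ in the same slice realizes $p_{0,i}$ and $q_{0,i}$.

Now let $n\geq1$ and $\varepsilon=(n-1)\bmod2$, and suppose that the parents of step $(n,k)$ are realized. For each parent $p$, take a row realizing it in slice $(\mu_\varepsilon(p),\mu_\varepsilon(p))$. This row agrees with $s$ or with $t$ on $\mu_\varepsilon b_1b_2$. By (S1), we may replace its values on $\kappa_{1\varepsilon}\kappa_{2\varepsilon}$ by those common to $s$ and $t$. The two resulting rows agree on the conditioning set of (S4), which therefore realizes both children. By induction, every $\rho_\tau$ is realized.

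*The triangles.* Let $M_\tau$ be the projection onto $xyz$ of the rows realizing $\rho_\tau$ in slice $(0,0)$. By (S5), condition 1 of Lemma 3 holds. Suppose that $\tau\ne\tau'$ have the same label on the edge $\xi\eta$. As $\xi$ is $x$ or $y$, every $\xi$-value in $M_\tau$ also occurs in $M_{\tau'}$. Then (S6) shows that every $\xi\eta$-value in $M_\tau$ occurs in $M_{\tau'}$. By symmetry, condition 2 holds.

By Lemma 3, there are rows realizing $\rho_{\tau_e}$ and $\rho_{\tau_w}$ in slice $(0,0)$ that agree on $xy$. These patterns have different marks $\mu_0$. Hence (S7) yields rows $r$ and $r'$ that agree outside $\mu_0d$, with $r[\mu_0]=s[\mu_0]$ and $r'[\mu_0]=t[\mu_0]$.

*The conclusion.* For any row $r$ and any value $\delta$ of $d$, put
$$\varphi_r(\delta)=F(\delta,r[S-d])\,/\,F(r[S-d]).$$
By the first statement of (S8), $\varphi_r$ is determined by $r[\mu_0]$. By the second, it is determined by $r[S-d\mu_0]$. For the rows just found, it follows that $\varphi_s=\varphi_r=\varphi_{r'}=\varphi_t$.

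Since $s$ and $t$ were arbitrary rows agreeing on $E_1E_2$, the function $\varphi_r$ depends only on $r[E_1E_2]$. Thus $F$ is the product of a function of $dE_1E_2$ and a function of $S-d$. Under both summation and maximization, such a product satisfies $c_w$. ∎

**Proposition 3.** *If $w$ does not vanish, then there is a finite set of tuples whose indicator function satisfies $\mathcal C_w$ and violates $c_w$ under each of the three semantics.*

PROOF. Let $\Gamma$ be a finite quotient of $G$ in which $w\neq1$. We identify symbols of $\Lambda$ with their images in $\Gamma$.

There is one row for each $p\in Q$, each slice $\beta=(\beta_1,\beta_2)\in\{0,1\}^2$, and each $h\in\Gamma$. It has the values $p$ on $R$, the marks of $p$ on $\mu_0\mu_1$, the value $\mu_0(p)$ on $d$, and the values $\beta$ on $b_1b_2$. On $E_i$, it has an *entry* $E_i(p,\beta_i)$. On $xyz$, it has the values
$$(h,\ h\gamma,\ h\gamma\gamma'),\qquad\text{where }(\gamma,\gamma')=\theta(p,\beta)\in\Gamma^2 .$$
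It remains to define the entries and $\theta$.

*Mirror symmetry.* Entries are strings of four symbols. The symbol ∗ is its own mirror image. All other symbols come in mirror pairs, among them $0,1$ and $-,+$. We require that $E_i(\bar p,1-\beta_i)$ be the mirror image of $E_i(p,\beta_i)$, and that $\theta(\bar p,(1-\beta_1,1-\beta_2))=\theta(p,\beta)$. It thus suffices to treat one pattern of each complementary pair. The whole set of rows is invariant under complementing the values on $R\mu_0\mu_1db_1b_2$ and mirroring the entries.

*Keys.* The key $\kappa_{i\varepsilon}$ has the value ∗ if $\beta_i=\mu_\varepsilon(p)$, and the value $\beta_i$ otherwise.

*Tags.* The entries of the base patterns and of generation 0 are given in Table 1.

| $p$ | marks | $E_i(p,0)$ | $E_i(p,1)$ |
|---|---|---|---|
| $\mathbf 0$ | 00 | ∗∗∗∗ | 1111 |
| $\alpha_i$ | 00 | ∗∗∗∗ | 11++ |
| $\alpha_{3-i}$ | 00 | ∗∗∗0 | 111∗ |
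| $p_{0,i}$ | 01 | ∗0∗0 | 1∗+∗ |
| $q_{0,i}$ | 10 | 0∗0∗ | ∗1∗+ |
| $p_{0,3-i}$ | 01 | ∗000 | 1∗∗∗ |
| $q_{0,3-i}$ | 10 | 0∗∗0 | ∗11∗ |

Table 1: Initial entries, in the order $\kappa_{i0}\kappa_{i1}f_if_i'$. By symmetry, $E_i(\mathbf 1,0)$ is 0000 and $E_i(\mathbf 1,1)$ is ∗∗∗∗.

For a pattern $p$ of generation $n$, call the bit $\mu_{n\bmod 2}(p)$ *active* and the other bit *passive*. The active slice has both coordinates active, and the passive slice has both passive.

Consider a step $(n,k)$ with $n\ge1$, parents $p,q$, and children $u=p_{n,k}$, $v=q_{n,k}$. At its active bit, each child receives tags made of new symbols. At its passive bit, $u$ receives the tags that $q$ has at its active bit. Likewise, $v$ receives those of $p$.

*The function $\theta$.* For each such step, we require
$$\theta(u,\text{passive slice})=\theta(q,\text{active slice}),\qquad\theta(v,\text{passive slice})=\theta(p,\text{active slice}).\tag{1}$$
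For $\tau=(g_1,g_2,g_3)$, put $\theta(\rho_\tau,\beta)=(g_1,g_2)$ in all four slices. Each pair of a pattern and a slice occurs in at most one equation (1). Each equation involves consecutive generations, and hence at most one $\rho_\tau$. We can therefore satisfy (1) by copying these values where required and setting all remaining values to $(1,1)$. In particular, $\theta=(1,1)$ on the base patterns and on generation 0.

*Claim.* The entry $E_i$ is ∗∗∗∗ exactly at $(\mathbf 0,0)$, $(\alpha_i,0)$, $(\mathbf 1,1)$, and $(\bar\alpha_i,1)$. Every other entry occurs at only one pair $(p,\beta_i)$.

For Table 1 and its mirror image, this follows by inspection. There, the symbols other than ∗ are $0$ or $-$ if $\beta_i=0$, and $1$ or $+$ if $\beta_i=1$. Every later entry either has new tags or is a copy of an active entry, in which the digit among the keys is changed and the rest is kept. Each active entry is copied at most once, and distinct entries have distinct copies.

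The active entries of generation 0 are ∗0∗0, ∗1∗+, ∗000, ∗11∗, and their mirror images. Each has a tag other than ∗. Their copies therefore mix the two kinds of symbols, and differ from all initial entries. New tags occur only in the entry that introduces them and in its copy, which has different keys. This proves the claim.

*The premises.* Every premise involves $R$, $b_1b_2$, and at least one of $x,y$, and these determine the row. By Lemma 1(2), it suffices to show that the rows admit each premise. We treat mirror-image classes only once.

- (U$_i$). The second side is a function of $(p,\beta_{3-i})$. For each such pair, $b_ix_i$ takes all values in $\{0,1\}\times\Gamma$.

- (S1), (S5), (S8). The conditioning set determines the first side.

- (S2). By the claim, a class with an entry other than ∗∗∗∗ has a single pattern and slice, so its first side is constant. Otherwise, the class has the patterns $\mathbf 0,\alpha_i$ with $\beta_i=0$ and $\mathbf 1,\bar\alpha_i$ with $\beta_i=1$. By Table 1, the first side has one value for $\mathbf 0$ and $\bar\alpha_i$, and another for $\mathbf 1$ and $\alpha_i$. The second side has one set of values for $\mathbf 0$ and $\alpha_i$, and another for $\mathbf 1$ and $\bar\alpha_i$. The class is thus a product.

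- (S3). On a class with a single pattern, the first side is constant. By Lemma 2(1), any other class consists of $\alpha_i,\mathbf 1,p_{0,i},q_{0,i}$ in one slice. By Table 1, the rows of the two children are obtained from those of the two parents by exchanging the first sides. The class is again a product.

- (S4). The second side is a function of the pattern and the slice. Given the pattern, the keys $\kappa_{1\varepsilon}\kappa_{2\varepsilon}$ determine the slice. So the second side is constant on a class with a single pattern. By Lemma 2(1), the patterns in any other class are among the parents $p,q$ and the children $u,v$. In any given slice, $p$ and $u$ have the same second side, and so do $q$ and $v$.

  If one of the two keys is a digit, it determines $\mu_\varepsilon$. The class then contains only $p,u$ or only $q,v$, in one slice, and the second side is constant. If both keys are ∗, the class consists of the active slices of $p,q$ and the passive slices of $u,v$. By the definition of the tags and by (1), the first side has the same set of values for $q$ and $u$, and the same set for $p$ and $v$. The class is a product.

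- (S6). By Lemma 2(2), a class has a single pattern, or the patterns $\rho_\tau$ and $\rho_{\tau'}$. In the first case it is a single row. In the second case, $\eta=\xi g$ in both rows, where $g$ is the common label. Either way, the first side is constant.

- (S7). The rows of $\rho_{\tau_e}$ have $y=x$, and those of $\rho_{\tau_w}$ have $y=xw\neq x$. By Lemma 2(2), each class has a single pattern, so the first side is constant.

Finally, the rows of $\mathbf 0$ in slice $(0,0)$ and of $\mathbf 1$ in slice $(1,1)$ agree on $E_1E_2$. No row has the pattern $\mathbf 0$ and $d=1$. By Lemma 1(1), $c_w$ is violated. ∎

The instance $(\mathcal C_w,c_w)$ is computable from $w$. Propositions 1, 2, and 3 therefore give our main result.

**Theorem 1.** *Under each of the probabilistic, possibilistic, and relational semantics, the implication problem for finitely supported tables is undecidable, even if the conclusion and all but two premises are saturated, and the two remaining premises are marginal and omit six variables each.*

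### 3.4. One omitted variable per premise

If many premises may be unsaturated, each step can create its own fresh values, and a simpler construction suffices.

**Theorem 2.** *Under each of the three semantics, the implication problem for finitely supported tables is undecidable, even if the conclusion is saturated, every premise omits at most one variable, and only six variables are omitted by any premise at all.*

PROOF. Let $N=7|\mathcal T|-1$, and choose the patterns $\rho_\tau$ as before, but in the generations $6,13,\dots,N$. The universe consists of $R$, $\mu_0$, $d$, and $H=xyzf_0f_1f_2$. Let $o_0,o_1,\dots$ be the sequence that repeats $x,y,z,f_0,x,y,z$ with period 7. The premises are (S8) and the following, with indices ranging as before and $0\le n\le N$.

- (T1) $I_{f_{3-i}}(P_i,\cdot\,|xyzf_0f_i)$.
- (T2) $I_{o_n}(P_{n,k},\cdot\,|K_{n,k})$.
- (T3) $I(\eta,\cdot\,|R\,\xi)$, for $(\xi,\eta)=(x,y),(y,z),(z,x)$.
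- (T4) $I_\zeta(\xi\eta,\cdot\,|K(\rho_\tau,\rho_{\tau'}))$, whenever $\tau\ne\tau'$ have the same label on the edge $\xi\eta$, where $\zeta$ is the remaining one of $x,y,z$.
- (T5) $I(\mu_0d,\cdot\,|K(\rho_{\tau_e},\rho_{\tau_w})\,xy)$.

The conclusion is $I(d,\cdot\,|H)$.

Suppose that $w$ vanishes, and let $s,t$ be rows agreeing on $H$. Define realization as in Proposition 2, now without $\mu_1$ and without slices. Then (T1) realizes $\alpha_1$ and $\alpha_2$, and (T2) realizes the children of every step. By (T3) and (T4), the projections $M_\tau$ satisfy the conditions of Lemma 3. With (T5) in place of (S7), the proof ends as in Proposition 2.

Suppose that $w\ne1$ in a finite quotient $\Gamma$. We give each $p\in Q$ symbols $\lambda_x,\lambda_y,\lambda_z$, elements $\gamma_x,\gamma_y,\gamma_z\in\Gamma$, and values of $f_0,f_1,f_2$. For each $h\in\Gamma$, there is a row with these values, with pattern $p$, with $\mu_0=d=\mu_0(p)$, and with the value $(\lambda_\xi,h\gamma_\xi)$ on each $\xi\in\{x,y,z\}$.

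For the base patterns, all group elements are 1 and all symbols and values are ∗, except that $f_{3-i}$ is $+$ for $\alpha_i$ and $-$ for $\bar\alpha_i$. The child $p_{n,k}$ inherits its data from the first parent and $q_{n,k}$ from the second, and their complements inherit from the complements of the parents. Only the data of $o_n$ are changed, as follows.

- If $n\bmod7\le3$, the symbol of $o_n$ (its value, if $o_n=f_0$) is replaced by a new one, different for each pattern.
- Otherwise, the symbol is reset to ∗ and the group element is chosen anew. We make these choices so that, for $\tau=(g_1,g_2,g_3)$, both $\rho_\tau$ and $\bar\rho_\tau$ have $(\gamma_x,\gamma_y,\gamma_z)=(1,g_1,g_3)$.

Along a chain of inheritance, during one period, the vector $(\lambda_x,\lambda_y,\lambda_z,f_0)$ runs through
$$(a_1,\ast,\ast,a_0),\ (a_1,a_2,\ast,a_0),\ (a_1,a_2,a_3,a_0),\ (a_1,a_2,a_3,a_4),\ (\ast,a_2,a_3,a_4),\ (\ast,\ast,a_3,a_4),\ (\ast,\ast,\ast,a_4),$$
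where $a_1,\dots,a_4$ are new. Hence rows of different patterns agree on $xyzf_0$ only if both patterns are base patterns.

It follows that a class of (T1) with more than one pattern consists of $\mathbf 0,\mathbf 1,\alpha_i,\bar\alpha_i$ with a common $h$, and is a product. In (T2), each child has the same set of second sides as the parent it inherits from, and the first side of the other parent. So the classes are products, by Lemma 2(1). In (T4), the second side depends only on the pattern, and $\rho_\tau$ and $\rho_{\tau'}$ have the same set of first sides. So the classes are products, by Lemma 2(2). In (T3), (T5), and (S8), the conditioning set determines the first side, as before.

Each premise involves $R$ and at least two of $x,y,z$, so Lemma 1(2) applies. The rows of $\mathbf 0$ and $\mathbf 1$ with a common $h$ agree on $H$ and violate the conclusion. ∎

## 4. Applications

We now determine the exact limits of decidability. The following proposition supplies the positive side. Its last step is the reduction to the theory of the real numbers that is known for fixed domains [15].

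**Proposition 4.** *Under each of the three semantics, implication for finitely supported tables is decidable if at most one premise is unsaturated. The conclusion may be arbitrary.*

PROOF. Let $T$ be the set of variables involved in the unsaturated premise, or $T=S$ if there is none. Let $F$ be a counterexample. The violation of the conclusion is witnessed by four marginal values.

For a variable $\xi$ and a nonnegative function $\lambda$ on its domain, put $F_\lambda(r)=\lambda(r[\xi])F(r)$. This operation preserves every premise that involves $\xi$, since it preserves the corresponding factorization of the marginal.

Any $m$ given marginal values can be kept unchanged by some $\lambda$ with at most $m$ nonzero values. For summation, this is Carathéodory's theorem for cones. For maximization, let $\lambda$ be the indicator function of the $\xi$-values of rows at which the maxima are attained.

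Apply this to each $\xi\in T$, keeping the four witnessing values. The marginal on $T$ then has at most $4^{|T|}$ nonzero values. Next apply it to each $\xi\notin T$, keeping the four witnessing values and the marginal on $T$. All premises are preserved, and we obtain a counterexample in which each variable takes at most $4^{|T|}+4$ values. The existence of such a table is expressible in the first-order theory of the real numbers, which is decidable [16]. ∎

**Corollary 1.** *Under each of the three semantics, and for finitely supported tables, we have the following.*

1. *Implication from sets with at most $k$ unsaturated premises is decidable if and only if $k\le1$.*
2. *Implication from premises that each omit at most $k$ variables is decidable if and only if $k=0$.*

Our results also limit possible extensions of the completeness theorem of [6].

**Corollary 2.** *Under each of the three semantics, and for finitely supported tables, no inference system with a recursively enumerable set of derivations is sound and complete for the instances of Theorem 1, or for those of Theorem 2. This remains so if derivations may use auxiliary variables.*

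PROOF. Such a system would enumerate the vanishing words. By Proposition 1, these are not recursively enumerable. ∎

Finally, Theorems 1 and 2 also hold for the relational semantics with infinite relations allowed. Without finiteness, the proof of Lemma 3 still yields an action of $G$, so its conclusion holds whenever $w=1$ in $G$. If $w\neq1$ in $G$, both counterexample constructions work with $\Gamma=G$. The implication is then equivalent to $w=1$, and it suffices to take for $G$ a finitely presented group with undecidable word problem, which exists by the Novikov–Boone theorem.

## 5. Conclusions and future work

We studied how much saturation is needed for reasoning about CI statements in finite probability distributions, relations, and possibility distributions. Saturated premises are completely handled by the semigraphoid axioms, and one unsaturated premise can still be handled by an algorithm. Two unsaturated premises cannot, even if they are marginal and omit six variables each. Nor can arbitrarily many premises that omit one variable each.

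We do not claim that the number six in Theorem 1 is optimal. In particular, we do not know whether implication is decidable for a fixed number of unsaturated premises that omit one variable each. Our counterexamples also rely on tuples of weight zero, so the results do not cover strictly positive distributions.

## References

[1] R. Fagin, Multivalued dependencies and a new normal form for relational databases, ACM Trans. Database Syst. 2 (1977) 262–278.

[2] J. Pearl, Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference, Morgan Kaufmann, 1988.

[3] M. Studený, Formal properties of conditional independence in different calculi of AI, in: Symbolic and Quantitative Approaches to Reasoning and Uncertainty, Lecture Notes in Computer Science, vol. 747, 1993, pp. 341–348.

[4] F. M. Malvestuto, A unique formal system for binary decompositions of database relations, probability distributions, and graphs, Inform. Sci. 59 (1992) 21–52.

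[5] D. Geiger, J. Pearl, Logical and algorithmic properties of conditional independence and graphical models, Ann. Statist. 21 (1993) 2001–2021.

[6] M. Gyssens, M. Niepert, D. Van Gucht, On the completeness of the semigraphoid axioms for deriving arbitrary from saturated conditional independence statements, Inform. Process. Lett. 114 (2014) 628–633.

[7] M. Niepert, M. Gyssens, B. Sayrafi, D. Van Gucht, On the conditional independence implication problem: a lattice-theoretic approach, Artif. Intell. 202 (2013) 29–51.

[8] M. Hannula, Conditional independence on semiring relations, arXiv:2310.01910.

[9] C. Herrmann, On the undecidability of implications between embedded multivalued database dependencies, Inf. Comput. 122 (1995) 221–235; corrigendum, Inf. Comput. 204 (2006) 1847–1851.

[10] C. T. Li, Undecidability of network coding, conditional information inequalities, and conditional independence implication, arXiv:2205.11461.

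[11] L. Kühne, G. Yashfe, On entropic and almost multilinear representability of matroids, arXiv:2206.03465.

[12] C. T. Li, A pair of Bayesian network structures has undecidable conditional independencies, arXiv:2405.07107.

[13] A. M. Slobodskoi, Undecidability of the universal theory of finite groups, Algebra i Logika 20 (1981) 207–230.

[14] M. R. Bridson, H. Wilton, The triviality problem for profinite completions, Invent. Math. 202 (2015) 839–874; arXiv:1401.2273.

[15] M. Niepert, Logical inference algorithms and matrix representations for probabilistic conditional independence, arXiv:1205.2621.

[16] A. Tarski, A Decision Method for Elementary Algebra and Geometry, University of California Press, 1951.
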